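\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{A Logarithmic Cost in the Number of Users for the Gaussian Wiretap Multiple-Access Channel with Comparable Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For almost all gains, the $K$-user Gaussian wiretap multiple-access channel has $1-1/M$ secure degrees of freedom, where $M=K(K-1)+1$. This suggests that secrecy costs only a fraction $1/M$ of the non-secure sum capacity $C$. We ask how the additional cost $\Delta$ at finite SNR depends on $K$. We assume that all gains lie in $[1,2]$ and that $C\ge K^2$ nats. For every such channel we prove the converse $\Delta\ge\frac12\log K-O(\sqrt{\log K})$. The constant $\frac12$ is best possible: for each power and each choice of the receiver's gains, some eavesdropper gains give $\Delta\le\frac12\log K+O(1)$. We also achieve $\Delta\le\frac32\log K+t$ outside a set of eavesdropper gains whose measure is exponentially small in $t$. All constants are independent of $K$ and of the SNR. The additional cost of a typical channel is therefore of order $\log K$, whereas the existing compute-and-forward analysis gives up order $K^2\log K$.
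\end{abstract}

\section{Introduction}
Tekin and Yener~\cite{TY} studied the Gaussian wiretap multiple-access channel (GW-MAC) with Gaussian codebooks and cooperative jamming. Their secure rates saturate as the power grows, and structured codes remove this saturation~\cite{HY,BMK}. Xie and Ulukus~\cite{XU} showed that the sum secure degrees of freedom (s.d.o.f.) with $K$ users equal $1-1/M$ for almost all gains, where $M=K(K-1)+1$. Their scheme fills $M-1$ signal dimensions of the receiver with messages and aligns all $K$ jamming signals in the remaining one.

Babaheidarian, Salimi and Papadimitratos~\cite{BSP} carried this alignment to finite SNR, using nested lattices and the compute-and-forward decoder of~\cite{OEN}. With equal power allocation, their bound pays order $K\log K$ for leakage. Their estimate of the decoding rates gives up a further $\frac M2\log M$. Fritschek and Wunder~\cite{FW} obtained finite-SNR bounds for two transmitters.

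These results pull in opposite directions. The s.d.o.f.\ formula says that each new user makes secrecy cheaper, while the losses in~\cite{BSP} grow quickly with $K$. Indeed, it is observed in~\cite{BSP} that the SNR at which that scheme overtakes a simpler one depends on the number of users. How much of the loss belongs to the scheme, and how much belongs to the channel?

In this paper, we answer this question for gains in $[1,2]$ and non-secure sum capacity $C\ge K^2$, that is, when each of the $M$ dimensions holds at least one nat. The sum secure capacity always lies below $(1-1/M)C$ by at least $(\frac12-o(1))\log K$. For the most favorable eavesdropper gains, which may depend on the power, this is tight. For typical gains the loss is at most $\frac32\log K+O(1)$. Here ``typical'' allows a small outage set, as in Niesen and Maddah-Ali~\cite{NM}. We know of no earlier converse showing a loss that grows with $K$, and of no earlier scheme attaining this order.

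The converse in~\cite{XU} charges the receiver for one jamming signal. A sum of $K$ aligned signals should be $\sqrt K$ times wider than one of them, which would cost $\frac12\log K$ more. The entropy power inequality does not give this directly, because it would also add up $K$ copies of the noise. The conclusion is even false for signals confined to a small subspace of the block. We show that secrecy at a high rate forces the jamming to occupy almost all directions, and that this suffices.

Sections II and III contain the model and the results. Section IV gives the coding scheme and its security analysis, and Section V proves the converse. Section VI concludes. Three supplementary lemmas are proved in the Appendix.

\section{System model}
Let $K\ge2$. Over a block of length $N$, the receiver and the eavesdropper observe
\begin{equation}
\mathbf y=\sum_{\ell=1}^K h_\ell\mathbf x_\ell+\z,\qquad
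\mathbf y_E=\sum_{\ell=1}^K g_\ell\mathbf x_\ell+\z_E ,
\end{equation}
where $\z$ and $\z_E$ are independent standard Gaussian vectors. The gain vectors $\h,\g\in[1,2]^K$ are fixed and known to everyone. User $\ell$ has a uniform message $W_\ell$ of rate $R_\ell$, and uses private randomness to encode it into $\mathbf x_\ell$ with $\|\mathbf x_\ell\|^2\le NP$. The messages $W=(W_1,\dots,W_K)$ are independent. Logarithms are natural, and $\kappa=\log2$.

\begin{defi}[Sum secure capacity]
A sum rate $R=\sum_\ell R_\ell$ is achievable if there are codes for which the probability of misdecoding $W$ and the leakage $\frac1NI(W;\mathbf y_E)$ both tend to zero as $N\to\infty$. The supremum of such rates is $C_s$.
\end{defi}

We put $\eta_\ell=g_\ell/h_\ell\in[\frac12,2]$ and
\begin{equation}
M=K(K-1)+1,\qquad C=\tfrac12\log(1+\|\h\|^2P),\qquad \Delta=\Big(1-\frac1M\Big)C-C_s .
\end{equation}
Thus the total cost of secrecy is $C-C_s=C/M+\Delta$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute.

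\section{Main results}
Our first theorem is a converse that needs no arithmetic condition on the gains.

\begin{theorem}\label{th1}
Let $\h,\g\in[1,2]^K$ and $C\ge K^2$. Then
\begin{equation}
\Delta\ge\frac12\log K-O(\rho),\qquad\text{where}\quad \rho=1+\frac{\log K}{\sqrt{C/K^2+\log K}} .
\end{equation}
\end{theorem}

Note that $\rho=O(\sqrt{\log K})$ always, and $\rho=O(1)$ when $C\ge K^2\log^2K$.

\begin{theorem}\label{th2}
Let $\h\in[1,2]^K$ and $C\ge K^2$.

(a) There is a $\g\in[1,2]^K$, depending on $\h$ and $P$, for which $\Delta\le\frac12\log K+O(1)$.

(b) For every $t\ge0$, we have $\Delta\le\frac32\log K+t$ for all $\g\in[1,2]^K$ outside a set of Lebesgue measure at most $c\,e^{-t/c}$. Here $c$ is an absolute constant, and the set may depend on $\h$ and $P$.
\end{theorem}

Combining the theorems gives the following.

\begin{corollary}
Let $\h\in[1,2]^K$ and $C\ge K^2$. Then
\begin{equation}
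\sup_{\g\in[1,2]^K}C_s=\Big(1-\frac1M\Big)C-\frac12\log K+O(\rho).
\end{equation}
Moreover, on $99\%$ of the cube of eavesdropper gains, $\frac12\log K-O(\rho)\le\Delta\le\frac32\log K+O(1)$.
\end{corollary}

\begin{remark}
These bounds concern the sum rate. For typical gains they determine $C_s$ to within $\log K+O(\rho)$ nats in total, so the uncertainty per user tends to zero.
\end{remark}

\begin{corollary}
Let $K,P\to\infty$ with $K^2\le C\le2K^2$ and gains in $[1,2]$. The cost $C/M$ predicted by the s.d.o.f.\ stays below three nats. However, $C-C_s\ge(\frac14-o(1))\log\log P$ for all $\g$, and $C-C_s\le(\frac34+o(1))\log\log P$ for all $\g$ outside a set of vanishing measure.
\end{corollary}

To see this, note that $\log K=\frac12\log\log P+O(1)$ in this regime, and take $t=\sqrt{\log K}$ in Theorem~\ref{th2}(b).

\section{The achievability scheme and analysis of security}
This section proves Theorem~\ref{th2}. As in~\cite{BSP}, a structured inner layer is combined with a random outer code. The outer code is supplied by a standard fact (cf.~\cite{TY,BMK}), whose proof is recalled in the Appendix.

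\begin{lemma}\label{outer}
Let $(V_\ell,x_\ell)$, $1\le\ell\le K$, be independent finitely supported pairs with $\E x_\ell^2<P$. Let $y,y_E$ be the outputs of one channel use, and $V=(V_1,\dots,V_K)$. Then $C_s\ge I(V;y)-I(V;y_E)$.
\end{lemma}

\subsection*{Codebook construction and encoding strategy}
Let $s=\lceil c_0e^{C/M}\rceil$, where $c_0$ is a large absolute constant. User $\ell$ sends
\begin{equation}
x_\ell=\frac{\lambda}{h_\ell}(U_\ell+V_\ell),\qquad \lambda=\frac{\sqrt P}{5\sigma},
\end{equation}
where $U_\ell$ is an integer jamming symbol and $V_\ell$ is an independent message symbol. We take $\sigma=s$ in part (a) and $\sigma=Ks$ in part (b). Since $P\ge1$, we have $\sqrt{KP}\le e^C\le\sqrt{5KP}$. Hence
\begin{equation}\label{lam}
\log\lambda=C-\tfrac12\log K-\log\sigma+O(1),\qquad \lambda\le c_0^{-M}s^{M-1}.
\end{equation}

\emph{Part (a).} Let $U_\ell$ be uniform on $\{0,\dots,s-1\}$. Choose a prime $p\in[2s^{K-1}/K,\,4s^{K-1}/K]$, so that $p\ge s$, and put $q=h_1p$.

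\begin{lemma}\label{arith}
There are integers $p_\ell\in[q/h_\ell,2q/h_\ell]\subseteq[p/2,4p]$ such that
\[
\operatorname{lcm}(p_1,\dots,p_K)\ge\lambda,\qquad H\Big(\sum_\ell p_\ell U_\ell\Big)\ge\log(ps\sqrt K)-O(1).
\]
\end{lemma}

We select the gains $g_\ell=h_\ell p_\ell/q\in[1,2]$, and let $V_\ell$ be uniform on $\{0,1/p_\ell,\dots,(p_\ell-1)/p_\ell\}$.

\emph{Part (b).} Let $U_\ell+2\sigma^2$ be binomial with parameters $(4\sigma^2,\frac12)$, so that $U_\ell$ has mean zero and variance $\sigma^2$. We use the alignment of~\cite{XU,BSP}:
\begin{equation}
V_\ell=\sum_{i\ne\ell}\frac{\eta_i}{\eta_\ell}\,T_{\ell i},
\end{equation}
where the $M-1$ symbols $T_{\ell i}$ are independent and uniform on $\{0,\dots,s-1\}$. Then $|V_\ell|\le4\sigma$.

In both parts $\E(U_\ell+V_\ell)^2\le17\sigma^2$, so $\E x_\ell^2<P$.

\subsection*{Decoding strategy}
The receiver reduces $y/\lambda$ modulo one, which removes all the jamming, and decodes the outer codes jointly. Let $\|\cdot\|_{\mathbb T}$ be the distance to the nearest integer. For an independent copy $V'$ of $V$, define
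\begin{equation}
\mu=\Pr\Big(\Big\|\sum_\ell(V_\ell-V'_\ell)\Big\|_{\mathbb T}\le\frac1\lambda\Big).
\end{equation}
We claim that $I(V;y)\ge-\log\mu-O(1)$. This is trivial if $\lambda<1$. Otherwise, split $\mathbb R/\mathbb Z$ into $\lceil\lambda\rceil$ equal arcs, and let $\Xi$ be the arc containing $\sum_\ell V_\ell$. Shannon entropy dominates collision entropy, so $H(\Xi)\ge-\log\mu$. The arc containing $y/\lambda$ is within $2|z|+1$ positions of $\Xi$, so $H(\Xi|y)=O(1)$. This proves the claim.

Lemma~\ref{outer}, (\ref{lam}) and $\log s=C/M+O(1)$ now give
\begin{equation}\label{master}
\Delta\le\tfrac12\log K+\log(\sigma/s)+\log(\lambda\mu)+I(V;y_E)+O(1).
\end{equation}
In part (a), $\sum_\ell V_\ell$ is uniform on the subgroup of $\mathbb R/\mathbb Z$ of order $\operatorname{lcm}(p_1,\dots,p_K)\ge\lambda$. Hence $\lambda\mu\le3$. In part (b) we use the following estimate, which is uniform in $K$.

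\begin{lemma}\label{typ}
There is an absolute $\nu>0$ such that, in part (b), the set $\{\g\in[1,2]^K:\lambda\mu>t\}$ has measure $O(t^{-\nu})$ for all $t\ge1$.
\end{lemma}

\subsection*{The cost of weak secrecy}
By (\ref{master}), it remains to show that $I(V;y_E)=O(1)$. Recall that an integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$.

In part (a), $y_E=(\lambda/q)Z+z_E$, where $Z=\sum_\ell p_\ell(U_\ell+V_\ell)$ is an integer of variance $O(Kp^2s^2)$. By Lemma~\ref{arith},
\[
I(V;y_E)\le H(Z)-H\Big(\sum_\ell p_\ell U_\ell\Big)=O(1).
\]

In part (b), $y_E=\lambda\sum_i\eta_iZ_i+z_E$, where $Z_i=U_i+\sum_{\ell\ne i}T_{\ell i}$. The binomial entropy is $H(U_i)=\frac12\log(2\pi e\sigma^2)+O(\sigma^{-2})$; see, e.g.,~\cite{ALY}. Since $\sigma=Ks$,
\[
I(V;y_E)\le\sum_i\big(H(Z_i)-H(U_i)\big)\le\frac K2\log\Big(1+\frac{Ks^2}{\sigma^2}\Big)+O\Big(\frac K{\sigma^2}\Big)=O(1).
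\]
Theorem~\ref{th2} follows. \done

\section{The converse}
A \emph{source} is a bounded random vector $X\in\mathbb R^N$ together with a finitely valued label $\omega$. We write
\[
\I(X)=I(X;X+\z\,|\,\omega),\qquad \I_0(X)=I(X;X+\z).
\]
A linear image of a source keeps its label. Sums are always taken over independent sources and carry all their labels. A prime denotes an independent copy. A \emph{contraction} is an $N\times N$ matrix of operator norm at most one, and $\|\cdot\|_F$ is the Frobenius norm.

For a contraction $A$, the observation $AX+\z$ is a degraded version of $X+\z$. Both $\I$ and $\I_0$ have the following standard properties.
\begin{itemize}
\item[(P1)] $\I(AX)\le\I(X)$ for a contraction $A$. For $t\ge1$, $\I(tX)\le\min\{t^2\I(X),\ \I(X)+N\log t\}$.
\item[(P2)] The increment $\I(X+Y)-\I(Y)$ is nonnegative. It does not increase if an independent source is added to $Y$, or if the same contraction is applied to $X$ and $Y$. In particular, $\I$ is subadditive.
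\end{itemize}
The scaling bounds in (P1) follow from the I-MMSE formula~\cite{GSV}, recalled in (\ref{immse}). Property (P2) is data processing, since the increment equals the information between $X$ and $X+Y+\z$ given the labels.

\subsection*{Adding two copies of a source}
Our first lemma says that addition gains about $\kappa/2$ for each direction that has to be suppressed to make a source uninformative. It is a Gaussian-channel relative of Tao's discrete entropy power inequality~\cite{Tao} and of the weak polynomial Freiman--Ruzsa theorem~\cite[Theorem 1.3]{GGMT}. Those results concern noiseless sums, so we give a direct proof. It borrows the estimation form of Stam's inequality from~\cite{VG} and the use of Hermite expansions from~\cite{Brown}. The choice of $A$ is in the spirit of Forster's isotropic position~\cite{Forster}.

\begin{lemma}\label{double}
For every source $X$ and every $\alpha>0$, there is a symmetric matrix $0\prec A\preceq I$ such that, with $r=N-\|A\|_F^2$,
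\[
\I(AX)=\alpha r,\qquad \I(X+X')-\I(X)\ge\frac\kappa2\cdot\frac{\alpha r}{\alpha+12}.
\]
\end{lemma}

\textit{Proof:} \emph{Step 1: the choice of $A$.} Let $\mathcal M(\Lambda)=\E\operatorname{Cov}(X\,|\,\Lambda^{1/2}X+\z,\omega)$. This is continuous in $\Lambda\succeq0$ because $X$ is bounded. By Brouwer's theorem, the map
\[
\Lambda\mapsto\Big(I+\frac1{2\alpha}\int_0^1\mathcal M(t\Lambda)\,dt\Big)^{-1}
\]
has a fixed point in $\{0\preceq\Lambda\preceq I\}$. Let $A$ be its square root, and put $Y=AX$. Define
\[
e=\z-\E[\z\,|\,\sqrt t\,Y+\z,\omega],\qquad B(t)=\E\,ee^T=tA\,\mathcal M(tA^2)A .
\]
Then $0\preceq B(t)\preceq I$, and $B(t)/t$ is bounded and nonincreasing. The I-MMSE formula reads
\begin{equation}\label{immse}
\I(\sqrt u\,Y)=\frac12\int_0^u\tr B(t)\,\frac{dt}t .
\end{equation}
Below, an integral without limits means $\int_0^1(\cdot)\,dt/t$. The fixed-point equation says that
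\begin{equation}\label{iso}
\Phi:=\int B=2\alpha(I-A^2).
\end{equation}
Thus $\I(Y)=\alpha r$, which is the first assertion.

\emph{Step 2: a matrix that dominates all scales.} Define $e'$ from $Y'$, and $\tilde e,\tilde B$ from $Y+Y'$, in the same way and with the same $\z$. Revealing $Y'$ turns the error $\tilde e$ into $e$. By orthogonality,
\begin{equation}\label{pyth}
\tilde B(t)-B(t)=\E(\tilde e-e)(\tilde e-e)^T\succeq0 .
\end{equation}
Write $\z=(\z_1+\z_2)/\sqrt2$ with independent standard Gaussian $\z_1,\z_2$. Revealing both $\sqrt{2t}\,Y+\z_1$ and $\sqrt{2t}\,Y'+\z_2$ shows that $\tilde B(t)\succeq B(2t)$. Put
\[
\Gamma=\int(\tilde B-B),\qquad \bar B(t)=\frac1\kappa\int_{t/2}^tB(u)\,\frac{du}u .
\]
For every $t\le1$ we obtain
\begin{equation}\label{dom}
\Gamma\succeq\int_0^{t/2}\big(B(2u)-B(u)\big)\frac{du}u=\kappa\bar B(t).
\end{equation}
By (\ref{immse}) and (P2), $\frac12\tr\Gamma=\I(Y+Y')-\I(Y)\le\I(X+X')-\I(X)$. It therefore suffices to bound $\tr\Gamma$ from below.

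\emph{Step 3: $B$ is close to a projection.} Fix $t$, and let $\delta=\tr(\tilde B(t)-B(t))$ and $\psi(\z)=\E[e\,|\,\z]$. By (\ref{pyth}) and its analogue for $e'$, we have $\E\|e-e'\|^2\le4\delta$. Given $\z$, the errors $e,e'$ are i.i.d., so $\E\|e-\psi\|^2\le2\delta$.

We have $\E\psi=0$ and $\E\psi\z^T=\E e\z^T=B$. Hence $\psi=B\z+\psi_2$, where $\psi_2$ contains only Hermite terms of degree at least two and $\E\|\psi_2\|^2\le\tr(B-B^2)$. Conditioning on $\z_1$ multiplies the squared norm of the degree-$k$ part by $2^{-k}$. Therefore
\[
\E\big\|\E[\psi\,|\,\z_1]\big\|^2\le\tfrac12\tr B^2+\tfrac14\tr(B-B^2).
\]
Average the estimate $\z-e$ over $\z_2$ and multiply it by $\sqrt2$. The result is a function of $(\sqrt{2t}\,Y+\z_1,\omega)$, and it estimates $\z_1$ with error
\[
\sqrt2\,\E[\psi\,|\,\z_1]+\sqrt2\,\E[e-\psi\,|\,Y,\omega,\z_1].
\]
The two terms are orthogonal because $\E[e-\psi\,|\,\z_1]=0$. The optimal estimate does at least as well, so
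\[
\tr B(2t)\le\tr B(t)-\tfrac12\tr\big(B(t)-B(t)^2\big)+4\delta .
\]
Since $\int\tr B(2t)\ge\int\tr B(t)$, integration gives
\begin{equation}
\int\tr(B-B^2)\le8\tr\Gamma .
\end{equation}

For $\frac12\le u\le v\le1$ we have $B(vt)\preceq2B(ut)$, and hence $\int\tr[B(vt)(I-B(ut))]\le16\tr\Gamma$. Exchanging $u$ and $v$ changes this integral by $\int\tr(B(ut)-B(vt))\le0$. Averaging over independent log-uniform $u,v\in[\frac12,1]$ thus yields
\begin{equation}\label{proj}
\int\tr(\bar B-\bar B^2)\le16\tr\Gamma .
\end{equation}

\emph{Step 4: conclusion.} Let $Q$ be the positive part of $2I-\Gamma/\kappa$, so that $0\preceq Q\preceq2I$. By (\ref{dom}) and $x(2-x)\le1$, we have $Q^{1/2}\bar BQ^{1/2}\preceq I$. Hence $\bar B^{1/2}Q\bar B^{1/2}\preceq I$ and $\tr(\bar B^2Q)\le\tr\bar B$. It follows that
\[
\tr(\bar BQ)\le\tr\bar B+2\tr(\bar B-\bar B^2).
\]
Fubini's theorem and (\ref{dom}) at $t=1$ give $\Phi-\Gamma\preceq\int\bar B\preceq\Phi$. Integrating the last display and using (\ref{proj}), we get
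\[
\tr(\Phi Q)\le2\alpha r+34\tr\Gamma .
\]
On the other hand, (\ref{iso}) and $Q\succeq2I-\Gamma/\kappa$ give $\tr(\Phi Q)\ge4\alpha r-(2\alpha/\kappa)\tr\Gamma$. Thus $\tr\Gamma\ge\kappa\alpha r/(\alpha+17\kappa)$, and $17\kappa<12$. \done

\subsection*{Adding $K$ different sources}
\begin{lemma}\label{many}
Let $X_1,\dots,X_K$ be independent sources, $\beta\ge1/16$ and $\theta\ge0$. Suppose that
\begin{equation}\label{spread}
\frac1K\sum_\ell\I(AX_\ell)\ge\beta\big(\|A\|_F^2-\theta N\big)\quad\text{for every contraction }A .
\end{equation}
Then
\[
\I\Big(\sum_\ell X_\ell\Big)-\frac1K\sum_\ell\I(X_\ell)\ge N\left[\Big(\frac12-\theta\Big)\log K-O\Big(1+\frac{\log K}{\sqrt{\beta+\log K}}\Big)\right].
\]
\end{lemma}

\textit{Proof:} Call a source $X$ \emph{$b$-spread} if $\I(AX)\ge b(\|A\|_F^2-\theta N)$ for all contractions $A$. Let $X$ be such a source and let $A_0$ be a contraction. Apply Lemma~\ref{double} to $A_0X$ with $\alpha=\sqrt{12b}$. Since $\|AA_0\|_F^2\ge\|A_0\|_F^2-r$, we have $\alpha r\ge b(\|A_0\|_F^2-r-\theta N)$. Solving for $r$ gives
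\begin{equation}\label{grow}
\I(A_0(X+X'))-\I(A_0X)\ge\gamma(b)\big(\|A_0\|_F^2-\theta N\big),\qquad \gamma(b)=\frac{\kappa/2}{(1+\sqrt{12/b})^2}.
\end{equation}
In particular, $X+X'$ is $(b+\gamma(b))$-spread.

Let $J$ be one of the $X_\ell$, chosen uniformly, with its index included in its label. By (\ref{spread}), $J$ is $\beta$-spread. Let $\varphi(k)$ be the value of $\I$ on a sum of $k$ independent copies of $J$. Put $\beta_0=\beta$ and $\beta_{i+1}=\beta_i+\gamma(\beta_i)$. Then $\beta_i\ge\beta+i\gamma(1/16)$ and $0\le\kappa/2-\gamma(\beta_i)=O(\beta_i^{-1/2})$. Iterating (\ref{grow}) for $m=\lfloor\log_2j\rfloor$ steps gives, for $1\le j\le K$,
\begin{equation}\label{iid}
\frac{\varphi(j)-\varphi(1)}N\ge(1-\theta)\sum_{i<m}\gamma(\beta_i)\ge\frac12\log j-\theta\log K-O\Big(1+\frac{\log K}{\sqrt{\beta+\log K}}\Big).
\end{equation}

We now pass to distinct users. Let $f(j)$ be the average of $\I(\sum_{\ell\in\mathcal S}X_\ell)$ over the sets $\mathcal S$ of size $j$, so that $f(1)=\varphi(1)$. By (P2), the increments $d_j=f(j)-f(j-1)$ are nonincreasing.

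Adding a fresh copy of $J$ to such a sum increases $\I$ by at most $d_j$ on average. Indeed, if its index is outside $\mathcal S$, the average increase is $d_{j+1}$. If its index is in $\mathcal S$, deleting the old copy can only enlarge the increase, and makes its average $d_j$. Adding $j$ fresh copies and using (P2), we get $\varphi(j)\le f(j)+jd_j$.

Let $j$ be the largest index in $\{2,\dots,K\}$ with $jd_j\le N$, or $j=1$ if there is none. Then $f(j)\ge\varphi(j)-N$, and
\[
f(K)-f(j)\ge\sum_{i=j+1}^K\frac Ni\ge N\big(\log(K/j)-\kappa\big).
\]
Combining these two bounds with (\ref{iid}) proves the lemma. \done

\subsection*{Proof of Theorem~\ref{th1}}
Consider a sequence of codes achieving the sum rate $R$. We may assume that $R\ge(1-1/M)C-\log K$, since smaller rates already satisfy the bound. Let $X_\ell=h_\ell\mathbf x_\ell$, with label $W_\ell$. Thus $\I(X_\ell)$ measures the jamming sent by user $\ell$. Put $S=\sum_\ell X_\ell$ and $u=\frac1K\sum_\ell\I(X_\ell)$.

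By independence, $\tr\operatorname{Cov}S\le N\|\h\|^2P$, so $\I_0(S)\le NC$. Fano's inequality gives
\begin{align}
NR&\le\I_0(S)-\I(S)+o(N),\label{fano1}\\
NR_j&\le\I_0(X_j)-\I(X_j)+o(N).\label{fano2}
\end{align}
For every contraction $A$, the eavesdropper can simulate $A\sum_\ell\eta_\ell X_\ell+\z$. Secrecy, (P1) and (P2) therefore give, uniformly in $A$,
\begin{equation}\label{sec}
\I_0(AX_j/2)\le\I_0\Big(A\sum_\ell\eta_\ell X_\ell\Big)\le\I\Big(A\sum_\ell\eta_\ell X_\ell\Big)+o(N)\le\sum_\ell\I(2AX_\ell)+o(N).
\end{equation}

\emph{The average user jams heavily.} This step follows the reasoning of~\cite{XU}. Taking $A=I$ in (\ref{sec}) and using (P1), we get $\I_0(X_j)\le Ku+(K+1)\kappa N+o(N)$. Summing (\ref{fano2}) over $j$ then gives
\begin{equation}\label{avg}
u\ge\frac{NR}{M-1}-3\kappa N-o(N).
\end{equation}

\emph{The jamming is spread.} Fix a contraction $A$. Let $\Pi$ project onto the eigenspaces of $A^TA$ with eigenvalue at least $1/C$, and let $m=N-\operatorname{rank}\Pi$. Then $N-m\ge\|A\|_F^2-N/C$. Since $A^TA\succeq\Pi/C$, (P1) gives
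\[
\I_0(AS)\ge\I_0(\Pi S)-\tfrac N2\log C .
\]
The noises in complementary subspaces are independent, so
\[
\I_0(S)-\I_0(\Pi S)\le\I_0((I-\Pi)S)\le\frac m2\log\Big(1+\frac{N\|\h\|^2P}m\Big)\le mC+N ,
\]
where the logarithmic term is zero if $m=0$. By (\ref{fano1}), $\I_0(S)\ge NR-o(N)$. Together these bounds yield
\[
\I_0(AS)\ge C\|A\|_F^2-N\big(C-R+2+\tfrac12\log C\big)-o(N).
\]
In the other direction, subadditivity, (P1) and (\ref{sec}) give
\[
\I_0(AS)\le4\sum_j\I_0(AX_j/2)\le16K\sum_\ell\I(AX_\ell)+o(N).
\]
Hence (\ref{spread}) holds for all large $N$ with
\[
\beta=\frac C{16K^2},\qquad\theta=\frac{C-R+3+\log C}C .
\]
Our assumptions on $R$ and $C$ give $\beta\ge1/16$ and $\theta=O(K^{-2}\log K)$.

Lemma~\ref{many} now gives $\I(S)\ge u+N(\frac12\log K-O(\rho))$. Substituting this and (\ref{avg}) into (\ref{fano1}), and letting $N\to\infty$, we obtain
\[
\frac M{M-1}\,R\le C-\frac12\log K+O(\rho).
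\]
Since $(\log K)/M=O(1)$, the theorem follows. \done

\section{Conclusion}
For gains in $[1,2]$ and $C\ge K^2$, the s.d.o.f.\ formula misses a cost of at least $(\frac12-o(1))\log K$, because the jamming of $K$ independent users accumulates at the receiver under any code of near-optimal rate. The most favorable eavesdropper gains attain this cost, and typical gains are within a factor of three of it, to leading order. We have not determined the constant for typical gains, which lies between $\frac12$ and $\frac32$. The regime $C<K^2$ also remains open.

\begin{thebibliography}{99}
\bibitem{TY} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{HY} X.~He and A.~Yener, ``Providing secrecy with structured codes: Two-user Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2014.
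\bibitem{BMK} G.~Bagherikaram, A.~S.~Motahari, and A.~K.~Khandani, ``On the secure DoF of the single-antenna MAC,'' arXiv:1001.1768.
\bibitem{XU} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, 2014; arXiv:1209.5370.
\bibitem{BSP} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Finite-SNR regime analysis of the Gaussian wiretap multiple-access channel,'' arXiv:1510.01258.
\bibitem{OEN} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{FW} R.~Fritschek and G.~Wunder, ``On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds,'' arXiv:1712.04274.
\bibitem{NM} U.~Niesen and M.~Maddah-Ali, ``Interference alignment: From degrees-of-freedom to constant-gap capacity approximations,'' arXiv:1112.4879.
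\bibitem{ALY} J.~A.~Adell, A.~Lekuona, and Y.~Yu, ``Sharp bounds on the entropy of the Poisson law and related quantities,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, 2010.
\bibitem{GGMT} W.~T.~Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' arXiv:2311.05762.
\bibitem{VG} S.~Verd\'u and D.~Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{Brown} L.~D.~Brown, ``A proof of the central limit theorem motivated by the Cram\'er--Rao inequality,'' in \emph{Statistics and Probability: Essays in Honor of C.~R.~Rao}, 1982.
\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2002.
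\bibitem{BBCM} C.~H.~Bennett, G.~Brassard, C.~Cr\'epeau, and U.~Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, 1995.
\bibitem{BKM} V.~Bernik, D.~Kleinbock, and G.~A.~Margulis, ``Khintchine-type theorems on manifolds: The convergence case for standard and multiplicative versions,'' \emph{Int. Math. Res. Not.}, 2001; arXiv:math/0210298.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma~\ref{outer}}
In this proof, constants may depend on the input distribution. Fix $\epsilon>0$. Draw i.i.d.\ codebooks of length $n$ for the $V_\ell$, at rates just below a corner point of the multiple-access channel from $V$ to $y$, with sum at least $I(V;y)-\epsilon$. Index them by uniform binary strings $J_\ell$, and generate $x_\ell$ from $V_\ell$ symbol by symbol.

On average over the codebooks, the probabilities of a decoding error and of a power violation tend to zero, and $I(J_1,\dots,J_K;y_E^n)\le nI(V;y_E)$. By Markov's inequality, some codebooks keep the first two properties and leak at most $n(I(V;y_E)+\epsilon)$. Replacing a word of excessive power by zero changes the leakage by $o(n)$, because the indices have $O(n)$ bits. So, for large $n$, the entropies $H_\ell=H(J_\ell\,|\,y_E^n,J_{<\ell})$ satisfy
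\[
\sum_\ell H_\ell\ge n\big(I(V;y)-I(V;y_E)-3\epsilon\big).
\]

Use this code $b$ times independently. The variance of $-\log p(J_\ell\,|\,y_E^n,J_{<\ell})$ is $O(n^2)$. Its sum over the $b$ blocks therefore exceeds $b(H_\ell-\epsilon n)$, except with probability $O(1/(b\epsilon^2))$. Take $b$ large, independently of $n$.

The leftover hash lemma~\cite{BBCM} then gives a surjective linear function $W_\ell$ of user $\ell$'s $b$ indices, of entropy at least $b(H_\ell-2\epsilon n)$, whose information with $\mathbf y_E$ and all indices of earlier users is at most $\epsilon bn$. By the chain rule, $I(W;\mathbf y_E)\le K\epsilon bn$. User $\ell$ encodes $W_\ell$ by choosing a uniform preimage, which preserves the joint law. Since $b$ is fixed, the error probability tends to zero as $n\to\infty$. Finally, let $\epsilon\to0$. \done

\subsection{Proof of Lemma~\ref{arith}}
Put $p_1=p$. For $\ell\ge2$, draw $p_\ell$ independently and uniformly from the integers in $[q/h_\ell,2q/h_\ell]$. There are at least $p/3$ of these, so $\Pr(d\mid p_\ell)\le12/d$ for every $d$. Together with the primality of $p_1$, this gives $\E\log\gcd(p_i,p_j)=O(1)$ for all $i\ne j$. Comparing prime exponents and then using Markov's inequality, we have with probability at least $2/3$
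\[
\log\operatorname{lcm}(p_1,\dots,p_K)\ge\sum_\ell\log p_\ell-\sum_{i<j}\log\gcd(p_i,p_j)\ge(M-1)\log s-O(K^2).
\]
By (\ref{lam}), this exceeds $\log\lambda$ if $c_0$ is large.

Next let $D_\ell=U_\ell-U'_\ell$. We bound the probability, over all the randomness, that $\sum_\ell p_\ell D_\ell=0$. The case $D=0$ contributes $s^{-K}\le4/(Kps)$. In any other solution there is a first index $i\ge2$ with $D_i\ne0$. We expose four necessary conditions in turn.
\begin{itemize}
\item $D_2=\dots=D_{i-1}=0$. This has probability $s^{-(i-2)}$.
\item $|\sum_{\ell>i}p_\ell D_\ell|\le5ps$. For any fixed $p_\ell$'s, this has probability $O((K-i+1)^{-1/2})$ by the Berry--Esseen theorem.
\item $p_iD_i\equiv-\sum_{\ell>i}p_\ell D_\ell\pmod p$. Since $0<|D_i|<p$, this fixes $p_i$ modulo $p$ and has probability $O(1/p)$.
\item $D_1$ takes one prescribed value. This has probability at most $1/s$.
\end{itemize}
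Summing over $i$ gives $O(1/(ps\sqrt K))$. Hence, with probability at least $2/3$ over the $p_\ell$'s, the collision probability of $\sum_\ell p_\ell U_\ell$ is $O(1/(ps\sqrt K))$, which implies the entropy bound. Some choice of the $p_\ell$'s has both properties. \done

\subsection{Proof of Lemma~\ref{typ}}
We may assume that $\varepsilon:=1/\lambda\le1$. Let $D_{\ell i}=T_{\ell i}-T'_{\ell i}$ and
\[
F_D(\g)=\sum_{\ell\ne i}D_{\ell i}\frac{\eta_i}{\eta_\ell},\qquad\text{so that}\quad\mu(\g)=\Pr{}_D\big(\|F_D(\g)\|_{\mathbb T}\le\varepsilon\big).
\]
By (\ref{lam}), $\Pr(D=0)=s^{-(M-1)}\le\varepsilon$. Writing $\partial_j=\partial/\partial g_j$, we have
\begin{equation}\label{der}
h_j\,\partial_jF_D=\sum_{\ell\ne j}\frac{D_{\ell j}}{\eta_\ell}-\frac1{\eta_j^2}\sum_{i\ne j}D_{ji}\eta_i .
\end{equation}
Let $\xi_D=\max_j|\partial_jF_D|$. For $D\ne0$ this vanishes only on a null set. As in~\cite{BKM}, we treat large and small gradients separately. The constants there depend on the dimension, so large $K$ needs a direct argument. All integrals below are with respect to $\g\in[1,2]^K$.

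\emph{The case $K\ge400$.} Let $L$ be a power of two, of order $Ks$, that bounds every $|\partial_jF_D|$ and its Lipschitz constant in the maximum norm. The parameter $\tau\le L$ ranges over integer powers of two. Put
\[
\mu_\tau(\g)=\Pr{}_D\big(D\ne0,\ \xi_D(\g)\le3\tau\big),\qquad w(\g)=\sum_{\tau\le\sqrt L}(L/\tau^2)^2\mu_\tau(\g).
\]
We shall prove that, for $t\ge1$,
\begin{equation}\label{two}
\int_{\{w\le t\}}\mu=O(\varepsilon t)\qquad\text{and}\qquad\int w^{1/200}=O(1).
\end{equation}
By Markov's inequality, $\{\lambda\mu>t^2\}$ then has measure $O(t^{-1/200})$, as required.

For each $\tau$, partition $[1,2]^K$ into cubes of side $\tau/(2L)$. Call a cube \emph{active} for $D$ if it contains a point with $\tau\le\xi_D<2\tau$. Throughout an active cube, $\xi_D\le3\tau$ and one fixed partial derivative has modulus at least $\tau/2$. Along a segment in that direction, $F_D$ is monotone and comes within $\varepsilon$ of $O(1+\tau^2/L)$ integers. Each of them accounts for length at most $4\varepsilon/\tau$. So $\|F_D\|_{\mathbb T}\le\varepsilon$ on a fraction $O(\varepsilon(1+L/\tau^2))$ of the cube.

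For fixed $D$, a point lies in active cubes for at most three values of $\tau$. The scales $\tau>\sqrt L$ therefore contribute $O(\varepsilon)$ in total. For $\tau\le\sqrt L$, a cube that meets $\{w\le t\}$ is active with probability at most $t(\tau^2/L)^2$. These scales contribute $\sum_\tau O(\varepsilon t\,\tau^2/L)=O(\varepsilon t)$. This proves the first part of (\ref{two}).

For the second part we bound $\mu_\tau$ in two ways. Condition on $T'$ and on all $T_{ji}$ except those with $j\le200<i$. By (\ref{der}), the derivatives $\partial_1F_D,\dots,\partial_{200}F_D$ become independent. Hence $\mu_\tau\le\zeta^{200}$, where
\[
\zeta=\sup_x\Pr\Big(\Big|\sum_{i>200}\eta_iT_{1i}-x\Big|\le24\tau\Big),\qquad
\zeta^2\le\Pr\Big(\Big|\sum_{i>200}\eta_iD_{1i}\Big|\le48\tau\Big).
\]
Let $d=(D_{1i})_{i>200}$. For fixed $d\ne0$ and uniform $\g$, the last sum is log-concave with standard deviation of order $\|d\|_2$. Its density is therefore $O(1/\|d\|_2)$.

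At least half the entries of $d$ exceed $\sqrt s$ in modulus, except with probability at most $(12/\sqrt s)^{(K-200)/2}$. This is at most $(Ks)^{-1/2}$ for large $c_0$. Thus $\E[\|d\|_2^{-1};d\ne0]=O(L^{-1/2})$. Also $\Pr(d=0)\le s^{-K/2}$. By Cauchy--Schwarz,
\begin{equation}\label{b1}
\int\mu_\tau^{1/200}\le\Big(\int\zeta^2\Big)^{1/2}\le s^{-K/4}+O\big((\tau^2/L)^{1/4}\big).
\end{equation}

Next, $\partial_jF_D$ depends only on row $j$ and column $j$ of $D$, which take at most $s^{4K}$ values. If $(D_{\ell j},D_{j\ell})\ne(0,0)$, then $\eta_\ell h_j\partial_jF_D$ is a polynomial of degree at most two in $\eta_\ell$, with a coefficient of modulus at least $1/4$. Hence $|\partial_jF_D|\le3\tau$ on a set of measure $O(\sqrt\tau)$. A union bound gives
\begin{equation}\label{b2}
\int\mu_\tau^{1/200}\le\big|\{\mu_\tau>0\}\big|=O(Ks^{4K}\sqrt\tau).
\end{equation}
Using (\ref{b1}) for $\tau\ge s^{-10K}$ and (\ref{b2}) for smaller $\tau$, we obtain
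\[
\int w^{1/200}\le\sum_{\tau\le\sqrt L}\Big(\frac L{\tau^2}\Big)^{1/100}\int\mu_\tau^{1/200}
=O\Big(1+L^{1/100}\big(s^{-K/20}+Ks^{-4K/5}\big)\Big)=O(1).
\]
This proves (\ref{two}).

\emph{The case $K<400$.} Constants may now depend on $K$, and (\ref{lam}) gives $\varepsilon=O(s^{-(M-1)})$. We use the following case of~\cite[Theorem 1.4]{BKM}. Let $1,f_1,\dots,f_n$ be analytic and linearly independent over $\mathbb R$ on a connected neighborhood of a compact cube. Suppose that $s\ge1$, $\delta>0$ and $\delta s^{n-1}\le1$. Consider the points of the cube at which some nonzero integer vector $a$, with all $|a_i|<s$, satisfies $\|a\cdot f\|_{\mathbb T}<\delta$ and $\|\nabla(a\cdot f)\|_\infty<1$. They form a set of measure $O((\delta s^{n-1})^{\nu_0})$, where $\nu_0>0$ and the constant depend only on $f$ and the cube.

Apply this to the $M-1$ functions $\eta_i/\eta_\ell$ on $[\frac12,2]^K$, with $\delta=2\varepsilon$. We obtain a set $\mathcal B\subseteq[1,2]^K$ of measure $O(s^{-\nu_0})$, outside which every $D\ne0$ with $\|F_D\|_{\mathbb T}\le\varepsilon$ has $\xi_D\ge\frac12$. If $s$ is too small for the hypothesis to hold, then $s=O(1)$, and we take $\mathcal B$ to be the whole cube.

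As a function of $g_j$, $F_D$ has the form $a_1g_j+a_2/g_j+a_3$, so its derivative is monotone. The set $\{|\partial_jF_D|\ge\frac12\}$ thus meets each line in direction $j$ in at most two intervals. On each of them, the image of Lebesgue measure under $F_D$ has a monotone density bounded by $2$. It therefore gives mass $O(\varepsilon)$ to the $\varepsilon$-neighborhood of $\mathbb Z$. Summing over $j$ and averaging over $D$ gives $\int_{\mathcal B^c}\mu=O(\varepsilon)$.

Consequently $\{\lambda\mu>t\}$ has measure $O(1/t+s^{-\nu_0})$. This set is empty unless $t<\lambda\le s^M$, and in that case $s^{-\nu_0}\le t^{-\nu_0/M}$. Since only finitely many $K$ are involved, the lemma follows. \done
\end{document}
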